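# Two Holes at a Time: Learning Bounded Piecewise Linear Predictors on Disjoint Balls in Polynomial Time under Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel and Shamir proposed to model heterogeneous data by an ambient predictor together with $k$ *holes*, each carrying its own predictor. They bounded the sample complexity of this class, but located the holes heuristically. We give a polynomial-time algorithm for the corresponding regression problem. Suppose that the holes are disjoint Euclidean balls in $\mathbb R^n$ and that the predictors are bounded linear functions of $D$ known features. Suppose also that the labels carry additive zero-mean noise, independent of the input, with unknown law and variance at most $\sigma^2$. Then an improper learner reaches mean squared error $\epsilon$ in time $\mathrm{poly}(n,D,k,\sigma,1/\epsilon)$, under every input distribution. No margin, continuity, or lower bound on the gaps between holes is needed.

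The proof rests on two geometric results. The first is a partition, built from unlabeled data and of size independent of $n$, whose cells meet at most two holes outside a set of small mass. The second is a version of the Forster transform that gives two disjoint balls and their exterior a margin on a common set of points. The partition also reduces agnostic learning with $k$ disjoint balls to agnostic learning with two, for any class of local predictors and any bounded loss.

## 1 Introduction

We study prediction problems in which one simple rule describes most of a population and several subpopulations follow rules of their own. Suppose, for instance, that we wish to predict the response to a drug from a long vector of clinical measurements. A linear model may serve most patients, while groups of patients with similar profiles respond quite differently. The training data does not name these groups. They may differ in scale by orders of magnitude, and no empty space need surround them.

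Dekel and Shamir [8] modeled such data by punching disjoint holes in the data space and fitting a separate predictor in each. They proved that the Rademacher complexity of the resulting class grows only like $\sqrt k$ with the number of holes. In their experiments the holes are Euclidean balls, found greedily after training a classifier that is encouraged to clump its errors. This procedure has no guarantee of finding a good predictor when one exists. The question remains whether the class can be learned efficiently at all.

One could cluster the inputs first, but the holes need not be visible in the input distribution. One could search over all ways of placing the holes in a sample, at a cost exponential in $nk$. One could also lift the problem to polynomials, whose degree then grows with $k$. Even a single hole is a challenge, since noise hides which predictor produced a label and the data may lie arbitrarily close to the discontinuity.

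In this paper we answer the question for regression. Our main result, Theorem 3, is that predictors with $k$ disjoint ball-shaped holes and bounded linear pieces can be learned improperly in time polynomial in the dimension, the number of holes and the inverse accuracy. The input distribution is arbitrary. The noise must be additive, centered, independent of the input and of bounded variance, and its law is unknown.

We first remove the dependence on $k$. Using unlabeled data alone, we cut the space into $\mathrm{poly}(k/\beta)$ cells. For any fixed family of $k$ disjoint balls, each cell meets at most two of them once a set of expected mass $\beta$ is discarded. Neither the dimension nor the radii enter the bound.

We then solve the problem with two holes. The learner keeps a distribution over possible values at each point and corrects it whenever a test distinguishes it from the data. We construct polynomially many tests that only an accurate model can pass. This requires a margin for all three regions at the same points, and disjointness of the balls provides one.

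The partition is not specific to regression. It gives an agnostic reduction from $k$ holes to $2p$ holes whenever no point lies in more than $p$ of them, with polynomial overhead for fixed $p$. For such holes with linear classifiers as pieces and noise-free labels, it yields a learner running in time $2^{\tilde O(\sqrt n)}\,\mathrm{poly}(k,1/\epsilon)$.

### 1.1 Related Work

Efficient algorithms for discontinuous piecewise linear regression are known when the partition depends on one coordinate [1], or consists of rectangles in a fixed number of coordinates [10]. Goel et al. [15] handle arbitrary distributions on the sphere and arbitrary bounded labels, but their targets are maxima of affine functions, and their running time is exponential in $1/\epsilon$. Block and Simchowitz [5] allow discontinuities, using smoothed inputs, noise-free labels and an empirical risk minimization oracle. Guarantees for mixtures of linear experts, such as [6, 20], assume Gaussian inputs or Gaussian clusters. We know of no earlier polynomial-time distribution-free algorithm for our noisy problem in unbounded dimension, even with one hole.

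For classification, Alman, Patel and Servedio [2] learn any function of $s$ halfspaces in time $2^{\sqrt n(\log n)^{O(s)}}$. This covers a constant number of holes, but it is no longer subexponential when $k$ reaches $\log n$. Their method restricts to Gaussian caps on which the target simplifies, and draws so few examples there that no exceptional point is seen. We use both ideas. Diakonikolas et al. [9] construct label-independent partitions for a different purpose, for distributions that are smooth with respect to a Gaussian. The separator theorems for disjoint and boundedly overlapping balls [21] deteriorate with the dimension.

Several other tools are borrowed. Assigning a direction to its best-aligned Gaussian vector is a rounding scheme of Karger, Motwani and Sudan [17]. Multiplying the residuals of the pieces comes from hybrid system identification [23]. Correcting a model until no test refutes it is the method of [13, 22]. The Forster transform [14] has been used to learn halfspaces and single ReLUs with noise [11, 12], and our passage from a finite point set to new points follows [16].

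## 2 The Hole-Isolating Partition

Let $\mu$ be a distribution on a data space $\mathcal X\subseteq\mathbb R^n$, and let $\mathcal H$ be a class of predictors on $\mathcal X$. A *$k$-hole predictor* is specified by closed Euclidean balls $B_1,\dots,B_k$ of positive radius and by $h_0,\dots,h_k\in\mathcal H$. Its value is

$$f(x)=h_{J(x)}(x), \tag{1}$$

where $J(x)$ is the first $j$ with $x\in B_j$, and $J(x)=0$ if there is none. The holes have *ply at most $p$* if no point of $\mathbb R^n$ lies in more than $p$ of them. Ply one means that they are disjoint, and Eq. (1) is then the piecewise predictor of [8].

The partition has two integer parameters, $M$ and $N$. Draw $M$ *anchors* and $M$ *probes* from $\mu$, and draw standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^n$, all independently. For a point $x$, define the following, breaking ties by index.

- Let $a(x)$ be the nearest anchor, and write $x=a(x)+r(x)\theta(x)$ with $r(x)\ge0$ and $\|\theta(x)\|=1$. If $r(x)=0$, use a fixed unit vector.
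- Among the values that $r$ takes at the probes, let $r_-(x)$ be the largest that is at most $r(x)$, and let $r_+(x)$ be the smallest that is at least $r(x)$. The defaults are $0$ and $\infty$.
- Let $i(x)$ maximize $\langle g_i,\theta(x)\rangle$.

The *cells* are the level sets of the map $x\mapsto(a,r_-,r_+,i)$. There are at most $M(2M+1)N$ of them.

In high dimension, so few cells cannot have diameter much smaller than the holes they meet. They are, however, thin in any direction that is fixed in advance.

**Lemma 1.** *Let $\kappa,\beta\in(0,1/2]$, $M=\lceil 11/(\kappa\beta)\rceil$ and $N=\lceil(4/\beta)^{C/\kappa^2}\rceil$, for a large enough absolute constant $C$. Each cell can be assigned a center $o$ and a width $\lambda\in[0,\infty]$ so that, over the partition and an independent $x\sim\mu$:*

*(a) for every fixed unit vector $u$, $\Pr[\,|\langle x-o(x),u\rangle|>\lambda(x)\,]\le\beta$;*

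*(b) for every fixed ball $B$ of radius $\rho>0$, $\Pr[\,x\in B\text{ and }\lambda(x)>\kappa\rho\,]\le\beta$.*

Three disjoint balls cannot all pass very close to one point, relative to the smallest radius. This obstruction is already visible in the plane through their centers. Hence it suffices for the cells to be thin in $O(k^3)$ directions. A similar argument applies to any ply.

**Theorem 1.** *For every $p\ge1$ there is a constant $C_p$ with the following property. Given $k\ge 1$ and $\beta\in(0,1/2]$, one can choose $M,N$ with $M(2M+1)N\le(k/\beta)^{C_p}$ so that, for every $n$, every $\mu$, and every fixed family of $k$ balls of ply at most $p$, there is a set $X_0$, depending on the partition and the balls, such that:*

1. *$\mathbb E\,\mu(X_0)\le\beta$;*
2. *for every cell $C$, the set $C\setminus X_0$ meets at most $2p$ of the balls.*

Both proofs are in Part A of the supplementary material. The learner only needs to compute cells. It never uses the centers, the widths or $X_0$.

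## 3 An Efficient Learner for Two Holes

Let $\psi:\mathcal X\to\mathbb R^D$ be a known feature map, such as $\psi(x)=(1,x)$, and set

$$\mathcal H_\psi=\Big\{h=\langle w,\psi(\cdot)\rangle:\ \sup_{x\in\mathcal X}|h(x)|\le1\Big\}.$$

The bound on $|h|$ is the normalization used in [8], and $w$ is otherwise unrestricted. Labels follow the model

$$y=f(x)+\xi,\qquad \xi\text{ independent of }x,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\sigma^2, \tag{2}$$

where a bound $\sigma\ge1$ is known. Running times count real arithmetic operations, comparisons, elementary functions, evaluations of $\psi$ and random draws. Throughout, $\epsilon,\delta\in(0,1/2)$.

In this section $f$ has two disjoint holes and pieces in $\mathcal H_\psi$. We first work on a known finite multiset $S\subseteq\mathcal X$, and $\mathbb E_x$ denotes the average over $S$. A *model* assigns to each $x\in S$ a distribution $\nu_x$ on $[-1,1]$, with mean $\hat f(x)$ and variance $v(x)$. The *discrepancy* of a test $T(x,z)$ is

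$$\Delta(T)=\mathbb E_x\big[T(x,f(x))-\mathbb E_{z\sim\nu_x}T(x,z)\big].$$

The test $\prod_{j=0}^2(z-h_j(x))^2$ vanishes at $z=f(x)$. A model that passes it must therefore concentrate near the three candidates $h_0(x),h_1(x),h_2(x)$.

To choose among the candidates, let $s_j(x)=1$ if $J(x)=j$ and $s_j(x)=-1$ otherwise. We use tests of the form $a_j(x)\prod_{i\ne j}(z-h_i(x))^2$, where $a_j$ has the sign of $s_j$. When two candidates coincide, only one of these three tests is informative, and we do not know which. So we need $a_0,a_1,a_2$ to be large at the *same* points. Separate Forster transforms might make them large on disjoint sets. The next lemma overcomes this. Put

$$d=n+2,\qquad\gamma=\frac1{64d^6}.$$

**Lemma 2 (common margin).** *There is a randomized polynomial-time algorithm that, given a nonempty finite multiset $W\subseteq\mathbb R^n$, lists $O(|W|^3)$ linear spaces of functions on $W$, each of dimension at most $(d+1)^4$. With high probability the following holds. For every two disjoint balls, one of the spaces contains functions $a_0,a_1,a_2$ such that $0\le s_ja_j\le1$ on $W$ for each $j$, and $\min_j|a_j(x)|\ge\gamma$ for at least $\gamma|W|$ points $x\in W$.*

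We apply the lemma to the set $W=\{x\in S:v(x)>\epsilon\}$ where the model is undecided, and extend all functions by zero outside $W$. Let $\Psi$ be the space of polynomials of degree at most six in the coordinates of $\psi$. The *test spaces* of the model are:

- $\mathrm{span}\{1,\hat f\}$ and $\Psi$;
- for each space $E$ listed by Lemma 2, the span $E\cdot\Psi$ of products of members of $E$ and $\Psi$. There are none of these if $W$ is empty.

Each has dimension at most $K=(d+1)^4(D+1)^6$. Set

$$\eta=\Big(\frac{\gamma^2\epsilon^3}{2000}\Big)^6,\qquad\tau=\frac{\eta}{6K}. \tag{3}$$

**Lemma 3.** *Suppose that the conclusion of Lemma 2 holds for $W$, or that $W$ is empty. Suppose also that $|\Delta(e(x)z^r)|\le\eta$ for $r=1,\dots,6$ and every $e$ with $|e|\le1$ in a test space. Then $\mathbb E_x(\hat f-f)^2\le3\epsilon$.*

It is enough to check a basis of each test space. Call a basis *bounded* if its members satisfy $|e|\le1$, and every function in the space with values in $[-1,1]$ has coefficients in $[-2,2]$. Bounded bases can be computed in polynomial time from barycentric spanners [3]. Let $Z\subseteq[-1,1]$ be a grid of size $O(1/\tau)$ that comes within $\tau/12$ of every point of $[-1,1]$.

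> **Algorithm 1** (two holes, finite $S$)
>
> Initialize each $\nu_x$ to be uniform on $Z$.
>
> Repeat at most $t_{\max}=\lfloor8\tau^{-2}\log|Z|\rfloor+1$ times:
>
> 1. Compute the test spaces of the current model and a bounded basis of each.
> 2. For every basis function $e$ and $r=1,\dots,6$, estimate $\Delta(e(x)z^r)$ to within $\tau$.
> 3. If all estimates lie in $[-2\tau,2\tau]$, leave the loop.
> 4. Otherwise pick $T=\pm e(x)z^r$ whose estimate exceeds $2\tau$. Multiply each $\nu_x(z)$ by $\exp(\tau T(x,z)/2)$ and renormalize.
>
> Return the mean $\hat f$ of the model.

Step 2 involves powers of $f(x)$, while only $f(x)+\xi$ is observed. This is where independence of the noise is needed.

**Lemma 4.** *One can list $\mathrm{poly}(\sigma/\tau)$ tuples $(Y_1,\dots,Y_6)$ of explicit functions on $\mathbb R$, each bounded by $\mathrm{poly}(\sigma/\tau)$, so that for every noise law allowed by Eq. (2), some tuple satisfies*

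$$|\mathbb E\,Y_r(z+\xi)-z^r|\le\tau/2\qquad\text{for all }z\in[-1,1]\text{ and }r=1,\dots,6.$$

We call such a tuple *valid*. To predict at a new point, we insert it among the training inputs and run Algorithm 1 on the resulting multiset.

**Theorem 2.** *Let $f$ have at most two holes, which are disjoint, and pieces in $\mathcal H_\psi$. Let the labels follow Eq. (2), and suppose that a valid tuple is given. There is a learner whose sample size and time per prediction are $\mathrm{poly}(n,D,\sigma,1/\epsilon)$ and whose output $\hat f:\mathcal X\to[-1,1]$ satisfies, for every $\mu$,*

$$\mathbb E(\hat f(x)-f(x))^2\le11\epsilon.$$

*The expectation is over the sample, the learner's randomness and $x\sim\mu$.*

The proofs for this section are in Parts B and C of the supplementary material.

## 4 Computational Complexity of Piecewise Predictors

We now pass to $k$ holes. The bound of [8] shows that polynomially many examples suffice statistically. Running Sec. 3 directly on $k$ holes would require tests of degree $2k+2$, as well as a common margin for $k+1$ regions. We instead run the two-hole learner separately in each cell.

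Fix a distribution $P$ of examples $(x,y)$ with marginal $\mu$, a reference predictor $f$, and a loss $\ell(\hat y,x,y)\in[0,1]$. The *excess risk* of $\hat f$ is $\mathbb E[\ell(\hat f(x),x,y)-\ell(f(x),x,y)]$. Let $\mathcal A$ be a learner that uses $m$ examples. Given a partition with at most $L$ cells, the *cellwise learner* draws $\lceil Lm/\epsilon\rceil$ fresh examples and trains $\mathcal A$ on the first $m$ that fall in each cell. It predicts arbitrarily in cells that receive fewer.

**Lemma 5.** *Let $X_0$ be a set depending on the random partition, with $\mathbb E\,\mu(X_0)\le\epsilon/(m+1)$. Suppose that, for every cell $C$ with $\mu(C\setminus X_0)>0$, the learner $\mathcal A$ has expected excess risk at most $\epsilon$ when trained and tested on $P$ conditioned on $x\in C\setminus X_0$. Then the cellwise learner has expected excess risk at most $3\epsilon$ on $P$.*

Together with Theorems 1 and 2, this gives our main result.

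**Theorem 3.** *Let $\mu$ be any distribution on $\mathcal X\subseteq\mathbb R^n$. Let $f$ be a piecewise predictor whose holes are $k$ pairwise disjoint Euclidean balls and whose pieces lie in $\mathcal H_\psi$. Let the labels follow Eq. (2), with an unknown noise law. There is a randomized algorithm that, given $k,\sigma,\epsilon,\delta$ and independent examples, runs in time*

$$\mathrm{poly}\big(n,\,D,\,k,\,\sigma,\,1/\epsilon,\,\log(1/\delta)\big)$$

*and returns a predictor $\hat f$, evaluable within the same time bound, such that with probability at least $1-\delta$,*

$$\mathbb E_{x\sim\mu}\big(\hat f(x)-f(x)\big)^2\le\epsilon.$$

*For affine pieces, it suffices that $|h_0|\le1$ on $\mathcal X$ and that $|h_j|\le1$ on its own ball $B_j$ for $j\ge1$.*

The last sentence allows small holes to carry arbitrarily steep predictors.

Since the partition never sees a label, the reduction holds in much greater generality.

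**Theorem 4.** *Fix $p$, any class $\mathcal H$, and any loss with values in $[0,1]$. Suppose that $\mathcal A$ uses $m$ examples and, under every distribution, has expected excess risk at most $\epsilon$ relative to every predictor with at most $2p$ holes of ply at most $p$. Then there is a learner with expected excess risk at most $3\epsilon$ relative to every $k$-hole predictor of ply at most $p$. It uses $(km/\epsilon)^{O_p(1)}$ examples and calls to $\mathcal A$, and $n(km/\epsilon)^{O_p(1)}$ additional time. The statement also holds when both guarantees are restricted to noise-free labels.*

The proofs are in Part D of the supplementary material.

## 5 Piecewise Classifiers

Now let each piece be a linear classifier $h_j(x)=\mathrm{sign}(\langle w_j,x\rangle-b_j)$ with $\|w_j\|=1$. A large ball approximates a halfspace, so one hole already contains the problem of learning an intersection of two halfspaces. The best bound we know for that problem is $2^{O(\sqrt n)}$ [19]. Polynomially many holes can be handled within the same bound, up to logarithmic factors in the exponent.

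**Theorem 5.** *Let the labels be given without noise by a $k$-hole predictor whose pieces are linear classifiers.*

*(i) If the ply is at most a fixed $p$, the target is PAC learnable under every distribution in time $2^{\tilde O(\sqrt n)}\,\mathrm{poly}(k,1/\epsilon,\log(1/\delta))$.*

*(ii) Suppose that the holes are disjoint, that $\mathcal X$ lies in the unit ball, and that $|\langle w_{J(x)},x\rangle-b_{J(x)}|\ge\alpha$ on $\mathcal X$ for a known $\alpha\in(0,1]$. Then the target is PAC learnable in time $(nk/\epsilon)^{O(1/\alpha^2)}\,\mathrm{poly}(\log(1/\delta))$. No margin is required at the boundaries of the holes.*

The proof is in Part D.

## 6 Discussion

We showed that piecewise predictors with disjoint ball-shaped holes and bounded linear pieces are learnable in polynomial time under independent additive noise. In [8], disjointness improves a statistical factor from $k$ to $\sqrt k$. Here it limits each cell to two holes, and then gives those two holes a common margin.

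Our guarantees concern a different algorithm from that of [8], and we prove nothing about the error-clumping objective. The exponents are far too large for practical use. The hypothesis is also improper and does not display the holes, so it lacks the interpretability that motivated error clumping.

Some of the assumptions of Theorem 3 mark known barriers. Two overlapping holes with constant pieces already express a union of two halfspaces, and unions of many halfspaces are cryptographically hard to learn [18]. With arbitrary labels, one hole contains agnostic learning of halfspaces, which is hard under average-case assumptions [7]. We leave open the case of zero-mean noise whose law depends on $x$. Theorem 1 and Lemma 5 reduce that case to two holes, but Lemma 4 no longer applies.

## References

[1] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Fast algorithms for segmented regression. In *ICML*, 2016.

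[2] J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 74(1), 2008.

[4] T. Bang. A solution of the "plank problem". *Proc. AMS*, 2, 1951.

[5] A. Block and M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056, 2022.

[6] A. Candocia, A. Varma, and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

[7] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[8] O. Dekel and O. Shamir. There's a hole in my data space: Piecewise predictors for heterogeneous learning problems. In *AISTATS*, 2012.

[9] I. Diakonikolas, G. Iakovidis, D. Kane, and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

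[10] I. Diakonikolas, J. Li, and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086, 2020.

[11] I. Diakonikolas, J. Park, and C. Tzamos. ReLU regression with Massart noise. arXiv:2109.04623, 2021.

[12] I. Diakonikolas, C. Tzamos, and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023. arXiv:2212.03008.

[13] C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. In *STOC*, 2021.

[14] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65(4), 2002.

[15] S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. In *COLT*, 2017.

[16] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

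[17] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *JACM*, 45(2), 1998.

[18] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 75(1), 2009.

[19] S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

[20] A. Makkuva, S. Oh, S. Kannan, and P. Viswanath. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. arXiv:1802.07417, 2018.

[21] G. Miller, S.-H. Teng, W. Thurston, and S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *JACM*, 44(1), 1997.

[22] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[23] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *CDC*, 2003.

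---

# Supplementary Material

## A The Partition

### Proof of Lemma 1

Let $b$ be the expected maximum of $N$ independent standard normal variables, so that $b^2\ge c\log N$ for an absolute constant $c>0$. For the cell $(a,r_-,r_+,i)$, set

$$o=a+\frac{r_+}{b}\,g_i,\qquad\lambda=r_+-r_-+\frac{\kappa r_+}{8}.$$

If $r_+=\infty$, set $o=a$ and $\lambda=\infty$.

*(a)* Condition on $x$, the anchors and the probes. We may assume $r_+<\infty$. Write $g_{i(x)}=A\theta+g^\perp$ with $g^\perp\perp\theta$. Then $A$ is the maximum of $N$ standard normal variables. The index $i(x)$ depends only on the components along $\theta$, so $g^\perp$ is a standard Gaussian vector in $\theta^\perp$. We have

$$\langle x-o,u\rangle=(r-r_+)\langle\theta,u\rangle+\frac{r_+}{b}\Big((b-A)\langle\theta,u\rangle-\langle g^\perp,u\rangle\Big).$$

This is at most $\lambda$ in absolute value whenever $|A-b|$ and $|\langle g^\perp,u\rangle|$ are both at most $\kappa b/16$. The maximum is a 1-Lipschitz function, so Gaussian concentration bounds the failure probability by $4\exp(-\kappa^2b^2/512)$. This is at most $\beta$ when $C\ge512/c$.

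*(b)* By exchangeability, the probability that $x$ lies in $B$ and no anchor does is at most $1/(M+1)$.

Next fix $t>0$ and condition on the anchors. Then $r(x)$ and the $M$ probe values are i.i.d. If $r_-(x)<t<r_+(x)$, then either $r(x)$ is the unique largest of those among these $M+1$ numbers that are at most $t$, or it is the unique smallest of those that are at least $t$. Hence

$$\Pr[r_-(x)<t<r_+(x)]\le\frac2{M+1}.$$

Apply this to $t=j\kappa\rho/2$ for the integers $1\le j\le4/\kappa+1$. All the events considered so far have total probability at most $(3+8/\kappa)/(M+1)\le\beta$.

Suppose that $x\in B$ and none of them occurs. Then $B$ contains an anchor, so $r_-\le r\le2\rho$. The first multiple of $\kappa\rho/2$ strictly above $r_-$ is one of the chosen values of $t$. Therefore $r_+\le r_-+\kappa\rho/2\le3\rho$, and $\lambda\le\kappa\rho/2+3\kappa\rho/8\le\kappa\rho$. ∎

### A lemma on balls

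The choice of signs in the next proof is due to Bang [4].

**Lemma 6.** *Let $q=2p+1$. If $q$ balls of radius at least $\rho$ all come within distance $\rho/(2q^2)$ of one point, then $p+1$ of them have a common point.*

*Proof.* Take that point as the origin, scale so that $\rho=1$, and put $\alpha=1/(2q^2)$. Each ball is a union of unit balls. So the $j$-th ball contains a unit ball with center $t_ju_j$, where $\|u_j\|=1$ and $0\le t_j\le1+\alpha$.

Choose signs $\varepsilon_j$ that maximize the norm of $w=\sum_j\varepsilon_ju_j$. The inequality $\|w-2\varepsilon_ju_j\|\le\|w\|$ gives $\varepsilon_j\langle w,u_j\rangle\ge1$. After negating all signs if necessary, at least $p+1$ of them are positive.

Let $y=w/q^2$. Since $\|w\|\le q$, we have $\|y\|^2\le2\alpha$. For each positive sign, $\langle y,u_j\rangle\ge2\alpha$, and so

$$\|y-t_ju_j\|^2\le2\alpha-4\alpha t_j+t_j^2.$$

The right side is convex in $t_j$. It equals $2\alpha$ at $t_j=0$ and $1-3\alpha^2$ at $t_j=1+\alpha$. Thus $y$ lies in each of these balls. ∎

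### Proof of Theorem 1

Let $q=2p+1$ and $\kappa=1/(2q^3)$. Any smaller $\kappa$ also works in what follows. For each set of $q$ holes, choose an orthonormal basis for the directions of the affine hull of their centers. Let $U$ be the union of these bases, so $|U|\le2pk^q$.

Apply Lemma 1 with $\kappa$ and $\beta/(qk^q)$. This gives $M(2M+1)N\le(k/\beta)^{C_p}$. Let $X_0$ consist of the points at which the event in (a) occurs for some $u\in U$, or the event in (b) occurs for some hole. Since $|U|+k\le qk^q$, we get $\mathbb E\,\mu(X_0)\le\beta$.

Suppose that a cell with center $o$ and width $\lambda$ contains points $x_j\in B_j\setminus X_0$ for $q$ different holes. Let $\rho$ be the smallest of their radii. Then $\lambda\le\kappa\rho$.

Let $\pi$ be the orthogonal projection onto the affine hull of the $q$ centers. It fixes the centers and does not increase distances, so $\pi x_j\in B_j$. In the chosen basis, each coordinate of $\pi x_j-\pi o$ is at most $\lambda$ in absolute value. Hence

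$$\|\pi x_j-\pi o\|\le\sqrt{2p}\,\kappa\rho\le\frac{\rho}{2q^2}.$$

By Lemma 6, some $p+1$ holes have a common point, contradicting the bound on the ply. ∎

## B The Common Margin

We use the following result of [12, Proposition 7.1], in the form recalled in [2, Theorem 8].

**Forster decomposition.** *Given nonzero vectors $\phi(x)\in\mathbb R^d$ indexed by a finite multiset $W$, a randomized algorithm with $\mathrm{poly}(|W|,d)$ operations finds, with high probability, a subspace $V\ne0$ and an invertible linear map $A:V\to V$ with two properties. The multiset $W'=\{x:\phi(x)\in V\}$ has size at least $|W|\dim V/d$. The unit vectors $A\phi(x)/\|A\phi(x)\|$, for $x\in W'$, have second moment matrix at least $I_V/(2\dim V)$.*

The output can be checked, so repetition makes the failure probability exponentially small. Write $R(x)=\|A\phi(x)\|$. For a linear form $\Lambda(x)=\langle w,\phi(x)\rangle$, put $\|\Lambda\|=\max_{W'}|\Lambda|/R$. Then

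$$|\Lambda(x)|\ge\frac{\|\Lambda\|\,R(x)}{2\sqrt d}\quad\text{for at least }\frac{|W|}{4d^2}\text{ points }x\in W'. \tag{4}$$

Indeed, on $W'$ the function $\Lambda/R$ is the inner product of the unit vectors above with some $w'\in V$, and $\|w'\|\ge\|\Lambda\|$. The case $w'=0$ is trivial. Otherwise $(\Lambda/(R\|w'\|))^2$ lies in $[0,1]$ and has mean at least $1/(2d)$. It is therefore at least $1/(4d)$ on at least a $1/(4d)$ fraction of $W'$, and $|W'|\ge|W|/d$.

### Proof of Lemma 2

We first construct the functions for a given pair of balls, and then show that they lie in one of a few spaces that can be listed without knowing the balls.

Let the balls have centers $c_j$ and radii $\rho_j$. Enlarge them slightly, keeping them disjoint and preserving membership on $W$, so that no point of $W$ lies on a boundary. Let $\phi(x)=(1,x,\|x\|^2)\in\mathbb R^d$, and define

$$q_j(x)=\frac{\rho_j^2-\|x-c_j\|^2}{\rho_j},\qquad j=1,2.$$

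These are linear forms in $\phi$. On $W$, the functions $q_1$, $q_2$ and $q_1q_2$ have signs $s_1$, $s_2$ and $s_0=s_1s_2$.

*Step 1: the sum $q_1+q_2$ is negative.* By the Cauchy–Schwarz and triangle inequalities, for every $x\in\mathbb R^n$,

$$\frac{\|x-c_1\|^2}{\rho_1}+\frac{\|x-c_2\|^2}{\rho_2}\ge\frac{\|c_1-c_2\|^2}{\rho_1+\rho_2}>\rho_1+\rho_2.$$

We can therefore write

$$q_1=\Lambda-\Gamma,\qquad q_2=-\Lambda-\Gamma,$$

where $\Lambda$ is linear in $\phi$ and $\Gamma$ is a positive multiple of $\|x-x_0\|^2+b$, for some $x_0\in\mathbb R^n$ and $b>0$.

*Step 2: approximating $\Gamma$.* Let $x_*$ be the point of $W$ nearest to $x_0$, and let $t^2=\|x_*-x_0\|^2+b$. For $x\in W$ we have $\|x-x_*\|\le2\|x-x_0\|$ and $t^2\le\|x-x_0\|^2+b$. Together with the triangle inequality, these give

$$\tfrac15\max\{\|x-x_*\|^2,t^2\}\le\|x-x_0\|^2+b\le4\max\{\|x-x_*\|^2,t^2\}.$$

One of the sets $\{\|x-x_*\|\le t\}$ and $\{\|x-x_*\|>t\}$ contains at least half of $W$. Call that part $W_0$. Set $G=1$ in the first case and $G(x)=\|x-x_*\|^2$ in the second. After multiplying $q_1$ and $q_2$ by a common positive number,

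$$0<G\le\Gamma\le20G\quad\text{on }W_0.$$

*Step 3: comparing the scales of $\Lambda$ and $\Gamma$.* Apply the Forster decomposition to $\phi$ on $W_0$, obtaining $W_1\subseteq W_0$ and $R$. Put $\zeta=1/(2\sqrt d)$, and call $x\in W_1$ *prominent* if $|\Lambda(x)|\ge\zeta\|\Lambda\|R(x)$. By Eq. (4) there are at least $|W|/(8d^2)$ prominent points. Split $W_1$ into

$$W^-=\{x\in W_1:40G(x)<\zeta\|\Lambda\|R(x)\},\qquad W^+=W_1\setminus W^-.$$

If $W^+$ is nonempty, apply the Forster decomposition to $\phi\otimes\phi\in\mathbb R^{d^2}$ on $W^+$, obtaining $W_2\subseteq W^+$ and $R_2$.

*Case 1: at least half of the prominent points lie in $W^-$.* Then $\|\Lambda\|>0$, and $\Gamma<\zeta\|\Lambda\|R/2$ on $W^-$. For $j=1,2$, let $a_j=q_j/(2\|\Lambda\|R)$ on $W^-$ and $a_j=0$ elsewhere. Let $a_0=a_1a_2$.

Since $|\Lambda|\le\|\Lambda\|R$, we have $0\le s_ja_j\le1$ for all three indices. At a prominent point of $W^-$, both $|a_1|$ and $|a_2|$ are at least $\zeta/4$. So $\min_j|a_j|\ge\zeta^2/16=1/(64d)\ge\gamma$ on at least $|W|/(16d^2)\ge\gamma|W|$ points.

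*Case 2: otherwise.* Now $|W^+|\ge|W|/(16d^2)$. On $W^+$ we have $|\Lambda|\le\|\Lambda\|R\le40G/\zeta$, and hence

$$G\le|\Lambda|+\Gamma=\max\{|q_1|,|q_2|\}\le60G/\zeta.$$

For $j=1,2$, let $u_j=\zeta q_j/(60G)$ on $W^+$. Let $u_0=q_1q_2/(\|q_1q_2\|R_2)$ on $W_2$, where the norm refers to the second decomposition. Extend all three by zero. Then $0\le s_ju_j\le1$ for each $j$, and $\max\{|u_1|,|u_2|\}\ge\zeta/60$ on $W^+$. By Eq. (4) in dimension $d^2$, we have $|u_0|\ge1/(2d)$ on at least $|W^+|/(4d^4)\ge\gamma|W|$ points.

The product of any two of the signs $s_0,s_1,s_2$ is the third. So the functions

$$a_0=u_0,\qquad a_1=\frac{u_1+u_0u_2}{2},\qquad a_2=\frac{u_2+u_0u_1}{2}$$

satisfy $0\le s_ja_j\le1$, and there is no cancellation in either sum. Wherever $|u_0|\ge1/(2d)$,

$$\min_j|a_j|\ge\tfrac12|u_0|\max\{|u_1|,|u_2|\}\ge\frac1{480\,d^{3/2}}\ge\gamma,$$

using $d\ge3$.

*Step 4: the list.* Let $F$ be the span of the constant function and the coordinates of

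$$\mathbf 1_{W^-}\,\phi/R,\qquad\mathbf 1_{W^+}\,\phi/G,\qquad\mathbf 1_{W_2}\,(\phi\otimes\phi)/R_2.$$

Then $\dim F\le(d+1)^2$. In both cases $a_0,a_1,a_2$ lie in $E=F\cdot F$, which has dimension at most $(d+1)^4$.

The construction of $E$ depends on the balls only through three choices:

- the point $x_*\in W$;
- a threshold split of $W$ by distance from $x_*$, together with one of its two sides;
- a threshold split of $W_1$ by the value of $G/R$.

Each has $O(|W|)$ possibilities, and the algorithm enumerates them all. ∎

## C The Two-Hole Learner

### Proof of Lemma 3

Expectations are over $x$ uniform in $S$ and $z\sim\nu_x$. Tests that do not depend on $z$ have zero discrepancy. Put $\iota=\eta^{1/6}=\gamma^2\epsilon^3/2000$.

*The model is close to the candidates.* The polynomial $Q=\prod_{j=0}^2(z-h_j)^2$ in $z$ has coefficients in $\Psi$, and their sup norms sum to at most $64$. It vanishes at $z=f(x)$, so $\mathbb E\,Q\le64\eta$. Let $\tilde z$ be the nearest of $h_0(x),h_1(x),h_2(x)$ to $z$. Since $|z-\tilde z|^6\le Q$,

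$$\mathbb E|z-\tilde z|\le2\iota. \tag{5}$$

*A test that favors the correct candidate.* Suppose, for a contradiction, that $|W|>\epsilon|S|$. Take $a_0,a_1,a_2$ from Lemma 2, and let $W'$ be the set where $\min_j|a_j|\ge\gamma$. Then $|W'|\ge\gamma\epsilon|S|$. Suppressing the dependence on $x$, define

$$P_j(z)=\prod_{i\ne j}(z-h_i)^2,\qquad T(z)=\sum_{j=0}^2a_jP_j(z).$$

If $j\ne J(x)$, then $P_j(f)=0\le P_j(\tilde z)$. If $j=J(x)$, then $P_j(\tilde z)$ is either $0$ or $P_j(f)$. Since $s_ja_j\ge0$, it follows that

$$T(f)-T(\tilde z)=\sum_j|a_j|\,|P_j(f)-P_j(\tilde z)|.$$

Suppose that $t=|f-\tilde z|>0$. Then $f$ and $\tilde z$ are two of the three candidates. The third is at distance at least $t/2$ from one of these two, say $h_j$. Thus $P_j(h_j)\ge t^4/4$, while $P_j$ vanishes at the other of the two. So in all cases

$$T(f)-T(\tilde z)\ge\frac\gamma4\,\mathbf 1_{W'}\,(f-\tilde z)^4. \tag{6}$$

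*Taking expectations.* The coefficients of $T$ lie in a single test space $E\cdot\Psi$, and their sup norms sum to at most $48$. Also, $T$ is $96$-Lipschitz in $z$ on $[-1,1]$. By Eq. (5), the left side of Eq. (6) has expectation at most $48\eta+192\iota\le240\iota$.

For $x\in W'$ we have $\mathbb E_z(f-z)^4\ge v(x)^2>\epsilon^2$. The function $z\mapsto(f-z)^4$ is $32$-Lipschitz on $[-1,1]$. So the right side of Eq. (6) has expectation at least $\frac\gamma4(\gamma\epsilon^3-64\iota)$.

Together these give $\gamma^2\epsilon^3\le1024\iota$, contradicting the choice of $\iota$. Hence $|W|\le\epsilon|S|$. Since $v\le1$, we obtain $\mathbb E_xv\le2\epsilon$. Finally,

$$\mathbb E_x(f-\hat f)^2=\mathbb E_xv+\Delta(z^2)-2\Delta(\hat f(x)z)\le2\epsilon+3\eta\le3\epsilon.\qquad∎$$

### Proof of Lemma 4

Let $\omega=\min\{1/(6\sigma),\sqrt\tau/2\}$, and let $\chi_j=\mathbb E\,e^{\mathrm ij\omega\xi}$ for integers $|j|\le6$. Since $\mathbb E\xi=0$, we have $|1-\chi_j|\le j^2\omega^2\sigma^2/2\le1/2$. Thus $|1/\chi_j|\le2$. Expand

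$$\Big(\frac{\sin\omega z}{\omega}\Big)^r=\sum_{|j|\le r}c_{rj}e^{\mathrm ij\omega z},\qquad\sum_j|c_{rj}|=\omega^{-r}.$$

For $|z|\le1$ we have $|\sin(\omega z)/\omega-z|\le\omega^2/6$. So for $r\le6$ the left side is within $\omega^2\le\tau/4$ of $z^r$.

Let each of $b_{-6},\dots,b_6$ range over a $(\tau\omega^6/4)$-net of the complex disc of radius $2$, and set

$$Y_r(y)=\mathrm{Re}\sum_jc_{rj}b_je^{\mathrm ij\omega y}.$$

There are $\mathrm{poly}(\sigma/\tau)$ choices, and $|Y_r|\le2\omega^{-6}$. For one choice, $|b_j\chi_j-1|\le\tau\omega^6/4$ for all $j$. Then $\mathbb E\,Y_r(z+\xi)$ is within $\tau/4$ of $(\sin(\omega z)/\omega)^r$. ∎

### Proof of Theorem 2

On a finite set $S$ we may assume that there are exactly two holes, by adding holes that miss $S$.

*Bounded bases.* Given finitely many vectors, the algorithm of [3] selects in polynomial time a basis of their span from among them, such that every given vector has coefficients in $[-2,2]$. Apply it to the evaluation functionals of a test space at the points of $S$. We obtain points $x_i$ and functions $c_i$ in the space, with $|c_i|\le2$, such that $e=\sum_ie(x_i)c_i$ for every $e$ in the space. The functions $c_i/2$ form a bounded basis.

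*Correctness of Algorithm 1.* Assume that all Forster decompositions succeed and that all estimates are accurate. If the algorithm leaves the loop in Step 3, every basis test has discrepancy at most $3\tau$ in absolute value. The hypothesis of Lemma 3 then holds, because $6K\tau=\eta$. So the average squared error on $S$ is at most $3\epsilon$.

To see that the algorithm does leave in Step 3, let $f^\circ(x)$ be the grid point nearest to $f(x)$, and put

$$\Phi=\mathbb E_x[-\log\nu_x(f^\circ(x))].$$

Initially $\Phi=\log|Z|$, and always $\Phi\ge0$. A test chosen in Step 4 has $|T|\le1$ and $\Delta(T)>\tau$. It is $6$-Lipschitz in $z$, so replacing $f$ by $f^\circ$ changes its discrepancy by at most $\tau/2$. By Hoeffding's lemma, the update changes $\Phi$ by

$$-\frac\tau2\,\mathbb E_xT(x,f^\circ(x))+\mathbb E_x\log\mathbb E_{z\sim\nu_x}e^{\tau T(x,z)/2}\le-\frac\tau2\cdot\frac\tau2+\frac{\tau^2}8=-\frac{\tau^2}8.$$

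Hence fewer than $t_{\max}$ updates occur.

*The learner.* Take $m$ training examples. To predict at $x$, insert $x$ at a uniformly random position among the training inputs, forming a sequence $S$ of length $m+1$. Run Algorithm 1 on $S$ and report its value at that position.

In each round, draw $m_1$ positions uniformly with replacement. Estimate $\mathbb E_x[e(x)f(x)^r]$ by the average of $e(x)Y_r(y)$ over these positions. The model's contribution to the discrepancy is computed exactly. If the inserted position is ever drawn, or any position is drawn twice, predict $0$. The random choices are fixed at training time, so this defines a function $\hat f$.

*Its error.* Compare with an ideal run, in which every draw of a position returns the value of $f$ there plus fresh independent noise. Each round has $O(Km^3)$ tests, all determined before that round's draws. By Lemma 4 and Hoeffding's inequality, some

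$$m_1=\mathrm{poly}(\sigma/\tau)\cdot\log(mKt_{\max}/\epsilon)$$

makes all estimates of the ideal run accurate with probability at least $1-\epsilon/2$. We repeat the Forster algorithm enough times that all its calls succeed with probability at least $1-\epsilon/2$. Squared errors are at most $4$, so the ideal run has expected average error at most $7\epsilon$ on $S$.

The points of $S$ are i.i.d., so the inserted position is uniform and independent of $S$ and of the ideal run. The expected error of the ideal run at that position is therefore also at most $7\epsilon$.

The two runs can be coupled to agree unless two of at most $t_{\max}m_1+1$ independent uniform positions coincide. Since $m_1$ is logarithmic in $m$, some $m=\mathrm{poly}(n,D,\sigma,1/\epsilon)$ satisfies $(t_{\max}m_1+1)^2\le\epsilon(m+1)$. A coincidence then has probability at most $\epsilon$, and adds at most $4\epsilon$ to the expected error. ∎

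## D From a Few Holes to Many

### Proof of Lemma 5

Condition on the partition, and let $m'=\lceil Lm/\epsilon\rceil$. Among the test point and the $m'$ training inputs, at most $Lm$ points lie in cells that contain at most $m$ of them. By exchangeability, the cell of the test point receives fewer than $m$ training examples with probability at most $Lm/(m'+1)\le\epsilon$. At a cost of $\epsilon$ in risk, we may therefore assume that the learner draws from an infinite stream.

Given that the test point lies in $C$, the test example and the $m$ examples used in $C$ are i.i.d. from $P$ conditioned on $C$. One of them lies in $X_0$ with probability at most $(m+1)\mu(X_0\mid C)$, and the excess loss is then at most $1$. Given that none does, they are i.i.d. from $P$ conditioned on $C\setminus X_0$, and the expected excess loss is at most $\epsilon$.

Averaging over $C$ and the partition bounds the excess risk by $2\epsilon+(m+1)\,\mathbb E\,\mu(X_0)\le3\epsilon$. ∎

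### Proof of Theorem 3

Let $\epsilon'=\epsilon/144$, and suppose first that a valid tuple is known. Let $\mathcal A$ be the learner of Theorem 2 with accuracy $\epsilon'$, and let $m$ be its sample size. Use the loss $(\hat y-f(x))^2/4$. Apply Theorem 1 with $p=1$ and $\beta=3\epsilon'/(m+1)$. The number of cells is polynomial in all parameters.

On each set $C\setminus X_0$, the target coincides with a predictor that has at most two disjoint holes. Conditioning on this set leaves the noise law unchanged. So $\mathcal A$ has expected excess risk at most $11\epsilon'/4\le3\epsilon'$ there. By Lemma 5 with accuracy $3\epsilon'$, the cellwise learner has expected squared error at most $36\epsilon'=\epsilon/4$. By Markov's inequality, its squared error is at most $\epsilon/2$ with probability at least $1/2$.

Now run this procedure $\lceil\log_2(2/\delta)\rceil$ times for each tuple in the list of Lemma 4, predicting $0$ in cells with too few examples. With probability at least $1-\delta/2$, one of the resulting predictors has squared error at most $\epsilon/2$.

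For each resulting predictor $\hat f$, the statistic $\hat f(x)^2-2y\hat f(x)$ has mean $\mathbb E(\hat f-f)^2-\mathbb Ef^2$ and variance $O(\sigma^2)$. Median-of-means estimation on a fresh sample of polynomial size finds all these means to within $\epsilon/4$, with probability at least $1-\delta/2$. The predictor with the smallest estimate then has squared error at most $\epsilon$.

For the last assertion, suppose that $h_j$ is affine and $|h_j|\le1$ on the ball $B_j$ of radius $\rho_j$. Its gradient then has norm at most $1/\rho_j$. In the proof of Theorem 1, add the directions of the nonzero gradients to $U$ and halve the failure probability passed to Lemma 1. If $C\setminus X_0$ meets $B_j$, then $\lambda\le\kappa\rho_j$, so $h_j$ varies by at most $2\kappa\le1$ on $C\setminus X_0$. All pieces that occur on this set are thus bounded by $2$ on it. The argument above applies after halving the labels and replacing $\epsilon$ by $\epsilon/4$. ∎

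### Proof of Theorem 4

Fix a reference predictor $f$ with $k$ holes of ply at most $p$. Apply Theorem 1 with $\beta=\epsilon/(m+1)$. For a cell $C$, delete the holes that miss $C\setminus X_0$ and keep the others in their original order. The resulting predictor has at most $2p$ holes, has ply at most $p$, and equals $f$ on $C\setminus X_0$. The guarantee of $\mathcal A$ therefore supplies the hypothesis of Lemma 5. If the labels equal $f(x)$, they are also noise-free for this smaller predictor on $C\setminus X_0$. The cellwise learner does not depend on $f$, so the bound holds for every $f$. ∎

### Proof of Theorem 5

In both parts it suffices to obtain small expected error. Repetition and validation then give confidence $1-\delta$.

*(i)* In the coordinates $(x,\|x\|^2)$, a classifier with $2p$ holes is a Boolean function of $4p+1$ halfspaces in $\mathbb R^{n+1}$. Theorem 1 of [2] states that functions of $s$ halfspaces in $\mathbb R^n$ are distribution-free PAC learnable in time $\mathrm{poly}(2^{\sqrt n(\log n)^{O(s)}},1/\epsilon,\log(1/\delta))$. Use this algorithm as $\mathcal A$ in the noise-free case of Theorem 4.

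*(ii)* Let $\mathcal A$ be the algorithm of Theorem 3 for two holes and $\psi\equiv1$, followed by taking the sign. A sign error costs at least $1$ in squared error. So $\mathcal A$ learns two-hole predictors with constant $\pm1$ pieces to expected error $\epsilon$, with sample size $m$ and running time both $\mathrm{poly}(n/\epsilon)$.

Repeat the proof of Theorem 1 with $p=1$ and $\kappa=\min\{1/54,\alpha/2\}$. Add $w_0,\dots,w_k$ to $U$, and also add to $X_0$ the points at which the event of Lemma 1(b) occurs for the unit ball. There are $O(k^3)$ events in all. We can therefore ensure $\mathbb E\,\mu(X_0)\le\epsilon/(m+1)$ with $(nk/\epsilon)^{O(1/\alpha^2)}$ cells.

On the part of $\mathcal X$ in $C\setminus X_0$, each $\langle w_j,x\rangle$ varies by at most $2\lambda\le\alpha$. Two points with $J(x)=j$ and opposite labels would differ by at least $2\alpha$ in this quantity. So on this set, $f$ coincides with a predictor that has at most two disjoint holes and constant pieces. Lemma 5 completes the proof. ∎
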